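\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\st}{\mathrm{str}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\title{The Least Possible Price of Implicit Bias in\\ Adversarially Robust Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In robust empirical risk minimization (robust ERM) with linear models, some distributions favor the implicit bias of coordinate descent and others that of gradient descent. We ask whether one optimizer or architecture can serve both. Consider the problems in $\R^d$ that one of these two methods learns from polylogarithmically many samples because of a constant margin. We prove that the limit of steepest descent, with respect to \emph{any} norm, needs $\Omega(d^{1/3})$ samples on some such problem. A rule that switches between gradient and coordinate steps attains this exponent. For the maximum-margin solutions of wide linear networks of depth $L$, the optimal exponent is exactly $1/(L+1)$. Depth $\Theta(\log d/\log\log d)$ is necessary and sufficient for a polylogarithmic price.
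\end{abstract}

\section{Introduction}

The usual way to protect a classifier against small perturbations of its input is to train it on the worst such perturbations \citep{madry}. For a linear model and $\ell_\infty$ perturbations of radius $\epsilon$, robust ERM with the exponential loss minimizes
\begin{equation}\label{eq:loss}
\sum_{i=1}^m e^{-\mu(w,\,y_ix_i)},\qquad\text{where}\qquad \mu(w,z)=\ip{w}{z}-\epsilon\|w\|_1
\end{equation}
is the \emph{robust margin}. Many directions drive this loss to zero, and the optimizer and the architecture decide which one is returned.

Tsilivis, Frank, Srebro and Kempe \citep{tfsk} called the statistical cost of a poor decision the \emph{price of implicit bias}. They showed that steepest flow for the $\ell_r$ norm finds a robust interpolator of least $\ell_r$ norm. Given a robust teacher $w^\star$, they bounded the robust error in terms of $\|w^\star\|_1\|x\|_\infty$ for coordinate descent ($r=1$), and in terms of $\|w^\star\|_2\|x\|_2$ for gradient descent ($r=2$). Their Table~1 shows that either bound can be the better one, depending on the sparsity of the teacher and of the data. They conclude by proposing a search for other optimizers. How far can such a search go? Is there one implicit bias that does well in every cell of that table?

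\paragraph{Our contributions}
Let $m_1$ and $m_2$ be the numbers of samples that a bias needs, in the worst case, on problems where the first or the second of these products is bounded by a constant. A learner that runs both methods and validates needs only polylogarithmically many samples on either kind of problem. We therefore take $\max(m_1,m_2)$ as the price of committing to one bias, and we determine its least possible value (Table~\ref{tab:main}).

In Section~\ref{ssec:alg} we vary the optimizer. Every norm satisfies $m_1m_2^2=\Omega(d)$, even when the attack removes half of the teacher's margin. A family of hybrid norms attains the whole tradeoff up to logarithms, so the least price is $\tilde\Theta(d^{1/3})$. No $\ell_p$ norm achieves it.

In Section~\ref{ssec:arch} we vary the architecture. At depth $L$ the tradeoff becomes $m_1m_2^L=\tilde\Omega(d)$, and a network with two branches attains it. The lower bounds assume no invariance under rotations or permutations. Finally, diagonal networks of logarithmic depth satisfy \emph{both} bounds of \citep{tfsk} up to logarithms. So a very strong bias towards sparsity handles dense teachers on which the milder $\ell_1$ bias needs $\Omega(\sqrt d)$ samples.

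\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Implicit bias & $m_1$ & $m_2$ & Price\\
\midrule
$\ell_2$ (gradient descent) & $d$ & $1$ & $d$\\
$\ell_1$ (coordinate descent) & $1$ & $d^{1/2}$ & $d^{1/2}$\\
Best $\ell_p$ norm ($p=\sqrt5-1$) & $d^{0.381\ldots}$ & $d^{0.381\ldots}$ & $d^{0.381\ldots}$\\
Best of all norms & $d^{1/3}$ & $d^{1/3}$ & $d^{1/3}$\\
Best of all depth-$L$ biases & $d^{1/(L+1)}$ & $d^{1/(L+1)}$ & $d^{1/(L+1)}$\\
Diagonal network of depth $\lceil\log d\rceil$ & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Samples needed for small constant robust error. All entries are tight up to logarithmic factors.}
\label{tab:main}
\end{table}

\paragraph{Notation}
We assume $d\ge2$. The exponent dual to $r$ is $r^\star$, the standard basis is $e_1,\dots,e_d$, and $\sign(0)=1$. We write $\Lambda=\log(2dm)$. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log d$, and treat the parameters $B$ and $L$ below as fixed.

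\section{Related work}

The lower bounds of \citep{yin,afm} concern adversarial Rademacher complexity, and do not bound the error of a trained model from below. Those of \citep{schmidt,bjc} concern problems that are hard however a linear classifier is trained, whereas our problems are all easy for a standard method. Vilucchio et al.\ \citep{vilucchio} compare regularizers for robust ERM through exact asymptotics on Gaussian data.

In standard learning, the classical separations show that additive or rotation-invariant algorithms are slow on sparse targets \citep{kwa,ng}. Closest to our question are works that optimize over a class of convex penalties \citep{cm,vh}. They treat Gaussian regression with a fixed prior and with sample size proportional to dimension. For one fixed convex geometry, some convex regularizer is nearly optimal in online learning \citep{sst}. Oymak et al.\ \citep{oymak} prove limits on convex penalties for a signal that has two structures at once. In our setting each problem has one structure, and the bias is not told which. We know of no earlier tradeoff that covers all norms or all wide linear networks of a given depth, even for $\epsilon=0$.

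Our tools are largely classical. The upper bounds use Maurey's sampling argument \citep{pisier}, perceptron-based covers \citep{zhang}, and sampling of coordinates by squared weight \citep{chw}. Penalties that split a vector into a sparse and a dense part appear in \citep{lava}, and the penalties induced by linear networks are studied in \citep{glss,dks}. The second half of the proof of Lemma~\ref{lem:dich} is in the spirit of the proofs of Dvoretzky's theorem for quasi-normed spaces \citep{dilworth,gk}. The shift $v$ in Lemma~\ref{lem:trap} plays the role of the non-robust features of \citep{tsipras}.

\section{Capacity Control for Two Kinds of Teachers}

\subsection{A Generalization Bound for Robust Interpolators}

We identify an example $(x,y)$ with $z=yx$. A \emph{problem} consists of a distribution $\cD$ of $z\in\R^d$ and a radius $\epsilon\ge0$. The robust error of $w$ is $\err(w)=\Pr_{z\sim\cD}[\mu(w,z)\le0]$. A \emph{teacher} is a vector $w^\star$ with $\mu(w^\star,z)\ge1$ almost surely. Training points $z_1,\dots,z_m$ are drawn independently from $\cD$.

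\begin{definition}
Let $B\ge1$ and $r\in\{1,2\}$. The class $\cP_r$ consists of the problems that have a teacher with $\|w^\star\|_r\|z\|_{r^\star}\le B$ almost surely. The subclass $\cP_r^\st$ of \emph{strongly attacked} problems also requires this teacher to satisfy $\epsilon\|w^\star\|_1\ge1$.
\end{definition}

The classes $\cP_1$ and $\cP_2$ correspond to the two bounds in Proposition~3.2 of \citep{tfsk}. In a strongly attacked problem, $\epsilon$ is at least a $1/B$ fraction of the largest radius that the teacher withstands. All our upper bounds rest on the following lemma, proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:cap}
Let $r\in\{1,2\}$, $A\ge1$, $k\ge0$, and suppose that $\|z\|_{r^\star}\le1$ almost surely. With probability at least $1-\delta$, the following holds for every $w=a+b$ such that $\|a\|_r\le A$ and $b$ has at most $k$ nonzero entries. If $\mu(w,z_i)\ge1$ for all $i$, then
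\[
\err(w)\le C\,\frac{(A^2+k)\Lambda^2+\log(1/\delta)}{m}.
\]
\end{lemma}

The radius does not appear, because the attack lowers the margin of every point by the same amount. After rescaling the data, the case $k=0$ shows that the $\ell_r$ bias learns $\cP_r$ from $\tilde O(1)$ samples.

\subsection{The Price of a Bias}

\begin{definition}
Let $L\ge2$. A \emph{depth-$L$ bias} is a function $R:\R^d\to[0,\infty)$ that vanishes only at $0$ and satisfies
\[
R(\lambda w)=|\lambda|R(w),\qquad R(a+b)^{2/L}\le R(a)^{2/L}+R(b)^{2/L}.
\]
An \emph{$R$-interpolator} is any solution of
\begin{equation}\label{eq:interp}
\min_w R(w)\quad\text{s.t.}\quad\mu(w,z_i)\ge1\ \text{ for } i=1,\dots,m.
\end{equation}
\end{definition}

Depth-$2$ biases are exactly the norms. Proposition~\ref{prop:nets} explains the name for larger $L$. Any such $R$ is continuous and has a compact unit ball. We write $R^\star(u)=\max_{R(w)\le1}\ip wu$, so that $|\ip wu|\le R(w)R^\star(u)$.

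\begin{definition}
Fix a constant $B\ge36$. Let $m_r(R)$ be the least $m\ge1$ for which some rule that always returns an $R$-interpolator has expected robust error at most $1/20$ on every problem in $\cP_r$. The \emph{price} of $R$ is
\[
P(R)=\max\{m_1(R),m_2(R)\}.
\]
Replacing $\cP_r$ with $\cP_r^\st$ defines $m_r^\st(R)\le m_r(R)$ and $P^\st(R)\le P(R)$.
\end{definition}

The rule may break ties using the sample and internal randomness, so our lower bounds hold for the best tie-breaking. Our upper bounds hold for every solution of \eqref{eq:interp}.

\section{Optimal Implicit Biases in Robust ERM}

We first minimize the price over steepest descent methods, and then over parameterizations. Upper bounds are proved in Appendix~\ref{app:upper} and lower bounds in Appendix~\ref{app:lower}.

\subsection{Least Price over Optimization Algorithms}\label{ssec:alg}

For any norm $R$, the limiting directions of steepest flow on \eqref{eq:loss} are those of $R$-interpolators. This is Theorem~4.3 of \citep{tfsk} for $\ell_r$ norms, and Appendix~\ref{app:bias} checks that their proof covers all norms. Our lower bound depends on a single number, which measures how much more the norm can charge for a general unit vector than for a coordinate:
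\[
t(R)=\frac{\max_{\|w\|_2=1}R(w)}{\max_jR(e_j)}\in[1,\sqrt d].
\]

\begin{theorem}\label{thm:norm}
Every norm $R$ on $\R^d$ satisfies
\[
m_1^\st(R)\ge\frac{d}{324\,t(R)^2},\qquad m_2^\st(R)\ge\frac{t(R)}{36}.
\]
Hence $m_1^\st(R)\,m_2^\st(R)^2\ge cd$ and $P(R)\ge P^\st(R)\ge c\,d^{1/3}$.
\end{theorem}

The hard distributions contain a reliable feature that $R$ finds expensive. They also contain a cheap feature that helps on half of the population and hurts on the other half. The learner takes the cheap feature and memorizes the training points that it hurts. If $t(R)$ is small, it memorizes with dense weights. If $t(R)$ is large, it memorizes with sparse weights.

The norms considered in \citep{tfsk} do not meet this bound.

\begin{proposition}\label{prop:lp}
For $1\le p\le2$, the $\ell_p$ norm has $m_1=\tilde\Theta(d^{2-2/p})$ and $m_2=\tilde\Theta(d^{1-p/2})$. For $p\ge2$ it has $m_1\ge d/324$. The same holds for $m_1^\st$ and $m_2^\st$. The least price of an $\ell_p$ norm is therefore $\tilde\Theta(d^{(3-\sqrt5)/2})$, attained at $p=\sqrt5-1$.
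\end{proposition}

To do better, we let the predictor have a dense part and a sparse part. For $1\le t\le\sqrt d$ and $q=2/L$, define the depth-$L$ bias
\[
R_{L,t}(w)=\min_{a+b=w}\big(\|a\|_2^q+t^{-q}\|b\|_q^q\big)^{1/q}.
\]
For $L=2$ this is a norm, with dual norm $\max\{\|g\|_2,t\|g\|_\infty\}$. Its normalized steepest descent direction at a gradient $g$ is
\[
\Delta w=\begin{cases}-g/\|g\|_2&\text{if }\|g\|_2\ge t\|g\|_\infty,\\ -t\sign(g_j)\,e_j,\ \text{ where }|g_j|=\|g\|_\infty,&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:hybrid}
Let $s=\lceil32B^2\log(2m)\rceil$. With probability at least $1-\delta$, every $R_{L,t}$-interpolator $\hat w$ satisfies
\[
\err(\hat w)\le C\,\frac{\Gamma B^2\Lambda^2+\log(1/\delta)}{m},\qquad
\Gamma=\begin{cases}s^{L-2}\,d/t^2&\text{on a problem in }\cP_1,\\ t^{2/L}&\text{on a problem in }\cP_2.\end{cases}
\]
\end{theorem}

For $L=2$ this matches the tradeoff of Theorem~\ref{thm:norm} at every $t$, up to logarithms. The switching rule with $t=d^{1/3}$ therefore has the optimal exponent among all steepest descent methods.

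\subsection{Least Price over Parameterizations}\label{ssec:arch}

A network $\theta\mapsto w(\theta)$ that is linear in its input induces the penalty $\min\{\|\theta\|_2^2:w(\theta)=w\}$. Its robust maximum-margin solutions are the robust interpolators that minimize this penalty. We study these global minimizers. Gradient flow is in general only known to approach KKT points of the corresponding problem in parameter space \citep{lz}.

Call a continuous map $\Phi:\R^D\to\R^d$ a \emph{depth-$L$ block} if $\Phi(\lambda\theta)=\lambda^L\Phi(\theta)$ for $\lambda\ge0$, and if the image of the unit sphere is symmetric about the origin and spans $\R^d$. Fully connected, diagonal and convolutional linear networks with $L$ layers are examples.

\begin{proposition}\label{prop:nets}
(i) Let $w(\theta)=\sum_{i=1}^H\Phi(\theta_i)$, where $\Phi$ is a depth-$L$ block and $H\ge d$. Then the induced penalty is $R^{2/L}$ for a depth-$L$ bias $R$.

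(ii) For integer $L$, the diagonal network $u_1\odot\dots\odot u_L$ induces $L\|w\|_{2/L}^{2/L}$. The network
\[
w=t\,u_1\odot\dots\odot u_L+\lambda_1\cdots\lambda_{L-1}\,v,\qquad u_i,v\in\R^d,\quad\lambda_i\in\R,
\]
induces $L\,R_{L,t}(w)^{2/L}$. Here $\odot$ is the entrywise product.
\end{proposition}

For $L>2$ the unit ball need not be convex, and the duality behind Theorem~\ref{thm:norm} fails. Our main result determines how much this helps.

\begin{theorem}\label{thm:depth}
Every depth-$L$ bias $R$ on $\R^d$ satisfies
\[
m_1(R)\,\big(2L\,m_2(R)\big)^L\ge\frac{c\,d}{\log d}.
\]
Consequently, for fixed $L$, the least price of a depth-$L$ bias is $\tilde\Theta(d^{1/(L+1)})$. It is attained, up to logarithms, by $R_{L,t}$ with $t=d^{L/(2L+2)}$.
\end{theorem}

The hard problems in this theorem have a radius that is small relative to the margin. A polynomial price remains when only strong attacks are allowed.

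\begin{theorem}\label{thm:strong}
Every depth-$L$ bias satisfies $P^\st(R)\ge c\,L^{-1/2}\,(d/\log d)^{1/(2L+12)}$.
\end{theorem}

When the depth grows with the dimension, the dense branch is no longer needed.

\begin{theorem}\label{thm:diag}
Let $R=\|\cdot\|_{2/L}$ with any $L\ge2$, and let $m\ge B^2$. With probability at least $1-\delta$, every $R$-interpolator $\hat w$ satisfies
\[
\err(\hat w)\le\frac{C\log(1/\delta)}m+C\Lambda^3\cdot\begin{cases}B^2/m&\text{on a problem in }\cP_1,\\ (d/m)^{1/L}\,B/\sqrt m&\text{on a problem in }\cP_2.\end{cases}
\]
\end{theorem}

For $L\ge\log d$ we have $(d/m)^{1/L}\le e$. One bias then achieves both bounds of Proposition~3.2 in \citep{tfsk} for $\ell_\infty$ attacks, up to logarithms, for every $B$ and $\epsilon$. The reason is that on $m$ points a Euclidean teacher can be replaced by a robust interpolator with about $B\sqrt m$ nonzero weights.

\begin{corollary}
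The least $L$ for which some depth-$L$ bias has price $(\log d)^{O(1)}$ is $\Theta(\log d/\log\log d)$. This holds for both $P$ and $P^\st$.
\end{corollary}
\begin{proof}
If $L\ge\log d/\log\log d$, then $(d/m)^{1/L}\le\log d$, and Theorem~\ref{thm:diag} gives a polylogarithmic price. Conversely, if $L\le\log d$ and $P^\st$ is polylogarithmic, taking logarithms in Theorem~\ref{thm:strong} gives $\log d=O(L\log\log d)$.
\end{proof}

\begin{remark}\label{rmk:sublevel}
The lower bounds use only one sublevel set. They hold for any fixed penalty, homogeneous or not, that has the unit ball of a depth-$L$ bias as a sublevel set (see the note after Lemma~\ref{lem:trap}). In particular, every finite, even, coercive convex penalty, such as the elastic net, has price $\Omega(d^{1/3})$.
\end{remark}

\section{Conclusion}

Changing the geometry of steepest descent can lower the worst-case price of implicit bias from $d$ to $d^{1/3}$, and no further. Wide linear networks of depth $L$ can lower it to $d^{1/(L+1)}$, and no further. These limits apply to a bias that is fixed before the data are seen, and validation avoids them.

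We leave two questions open. For $L>2$ and strongly attacked problems alone, we only locate the optimal exponent between $1/(2L+12)$ and $1/(L+1)$. We also do not know whether gradient flow on the networks of Proposition~\ref{prop:nets}(ii) generalizes as well as their maximum-margin solutions.

\begin{thebibliography}{99}\small
\bibitem{afm} P.~Awasthi, N.~Frank, M.~Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. ICML, 2020.
\bibitem{bjc} R.~Bhattacharjee, S.~Jha, K.~Chaudhuri. Sample complexity of robust linear classification on separated data. ICML, 2021.
\bibitem{cm} M.~Celentano, A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. Ann.\ Statist., 2022.
\bibitem{lava} V.~Chernozhukov, C.~Hansen, Y.~Liao. A lava attack on the recovery of sums of dense and sparse signals. Ann.\ Statist., 2017.
\bibitem{chw} K.~Clarkson, E.~Hazan, D.~Woodruff. Sublinear optimization for machine learning. J.~ACM, 2012.
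\bibitem{dks} Z.~Dai, M.~Karzand, N.~Srebro. Representation costs of linear neural networks: analysis and design. NeurIPS, 2021.
\bibitem{dilworth} S.~Dilworth. The dimension of Euclidean subspaces of quasi-normed spaces. Math.\ Proc.\ Cambridge Philos.\ Soc., 1985.
\bibitem{gk} Y.~Gordon, N.~Kalton. Local structure theory for quasi-normed spaces. Bull.\ Sci.\ Math., 1994.
\bibitem{glss} S.~Gunasekar, J.~Lee, D.~Soudry, N.~Srebro. Implicit bias of gradient descent on linear convolutional networks. NeurIPS, 2018.
\bibitem{kwa} J.~Kivinen, M.~Warmuth, P.~Auer. The Perceptron algorithm versus Winnow. Artificial Intelligence, 1997.
\bibitem{lz} B.~Lyu, Z.~Zhu. Implicit bias of adversarial training for deep neural networks. ICLR, 2022.
\bibitem{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, A.~Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
\bibitem{ng} A.~Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. ICML, 2004.
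\bibitem{oymak} S.~Oymak, A.~Jalali, M.~Fazel, Y.~Eldar, B.~Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. IEEE Trans.\ Inf.\ Theory, 2015.
\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. S\'eminaire d'Analyse Fonctionnelle, 1981.
\bibitem{schmidt} L.~Schmidt, S.~Santurkar, D.~Tsipras, K.~Talwar, A.~Madry. Adversarially robust generalization requires more data. NeurIPS, 2018.
\bibitem{sst} N.~Srebro, K.~Sridharan, A.~Tewari. On the universality of online mirror descent. NeurIPS, 2011.
\bibitem{tfsk} N.~Tsilivis, N.~Frank, N.~Srebro, J.~Kempe. The price of implicit bias in adversarially robust generalization. arXiv:2406.04981, 2024.
\bibitem{tsipras} D.~Tsipras, S.~Santurkar, L.~Engstrom, A.~Turner, A.~Madry. Robustness may be at odds with accuracy. ICLR, 2019.
\bibitem{vh} K.~N.~Varma, B.~Hassibi. Optimal implicit bias in linear regression. arXiv:2506.17187, 2025.
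\bibitem{vilucchio} M.~Vilucchio, N.~Tsilivis, B.~Loureiro, J.~Kempe. On the geometry of regularization in adversarial training. arXiv:2410.16073, 2024.
\bibitem{zhang} T.~Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.
\end{thebibliography}

\appendix

\section{Generalization Bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Fix $2m$ points $z_i$ in the unit $\ell_{r^\star}$ ball. We first find a set $\mathcal A$ with $\log|\mathcal A|\le CA^2\Lambda^2$ such that every $a$ with $\|a\|_r\le A$ has some $a'\in\mathcal A$ with $\max_i|\ip{a-a'}{z_i}|\le1/3$.

For $r=2$, start from $a'=0$. While some $i$ violates the requirement, add $\sign(\ip{a-a'}{z_i})z_i/3$ to $a'$. Each step lowers $\|a-a'\|_2^2$ by at least $1/9$, so there are at most $(4m+1)^{9A^2}$ possible results.

For $r=1$, write $a$ as the mean of a random vector in $\{0,\pm Ae_1,\dots,\pm Ae_d\}$, and average $n=\lceil18A^2\log(8m)\rceil$ independent copies. By Hoeffding's inequality and a union bound, the average fails with probability at most $4me^{-n/(18A^2)}<1$. There are at most $(2d+1)^n$ averages.

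Given $w=a+b$, put $\tau=\epsilon\|w\|_1$ and $I=\{i:\ip{a'+b}{z_i}-\tau\le1/2\}$. This set contains every $i$ with $\mu(w,z_i)\le0$ and no $i$ with $\mu(w,z_i)\ge1$. Fix $a'$ and the support of $b$. Then $I$ is determined by the position of $(b,\tau)$ relative to $2m$ halfspaces in dimension at most $k+1$, which leaves at most $(2m+1)^{k+1}$ possibilities. So the number $Q$ of possible sets $I$ satisfies $\log Q\le C(A^2+k)\Lambda^2$.

Now let $\eta\ge8/m$, and suppose that some $w$ as in the lemma interpolates the sample and has $\err(w)>\eta$. By Chebyshev's inequality, it errs on at least $\eta m/2$ points of an independent second sample of size $m$ with probability at least $1/2$. In that case a set $I$ of size at least $\eta m/2$ lies entirely in the second sample. Condition on the $2m$ points and split them at random into halves. Each such set lies in the second half with probability at most $2^{-\eta m/2}$. The failure probability is thus at most $2Q\,2^{-\eta m/2}$, which gives the claim.
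\end{proof}

Multiplying $z$ and $\epsilon$ by the same positive constant rescales teachers and interpolators and preserves errors. In the rest of this appendix we therefore assume $\|z\|_{r^\star}\le1$ and $\|w^\star\|_r\le B$ for a problem in $\cP_r$. We use two elementary facts.
\begin{itemize}
\item[(F1)] If $0<q\le2$ and $\|b\|_q^q\le k$, then $b$ is the sum of a vector with at most $k$ nonzero entries and a vector of Euclidean norm at most $\sqrt k$. To see this, separate the entries of magnitude above $1$.
\item[(F2)] If $0<q\le1$ and $w$ has at most $s$ nonzero entries, then $\|w\|_q^q\le s^{1-q}\|w\|_1^q$, by H\"older's inequality.
\end{itemize}

\begin{lemma}\label{lem:sparse}
For almost every sample from a problem in $\cP_r$, there is a vector $\tilde w$ with at most $s$ nonzero entries and $\mu(\tilde w,z_i)\ge1$ for all $i$, where:
\begin{itemize}
\item for $r=1$, $s=\lceil32B^2\log(2m)\rceil$ and $\|\tilde w\|_1\le2B$;
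\item for $r=2$ and $m\ge B^2$, $s=\lceil112B\sqrt m\log(2m)\rceil$ and $\|\tilde w\|_1\le6B\sqrt d$.
\end{itemize}
\end{lemma}
\begin{proof}
Draw $J_1,\dots,J_s$ independently from a distribution $\pi$ on the support of $w^\star$, and set $\tilde w=\frac2s\sum_l(w^\star_{J_l}/\pi_{J_l})e_{J_l}$. No cancellation occurs in any coordinate, so
\[
\mu(\tilde w,z_i)=\frac2s\sum_{l=1}^sX_i(J_l),\qquad X_i(j)=\frac{w_j^\star z_{i,j}-\epsilon|w_j^\star|}{\pi_j},\qquad\mathbb EX_i=\mu(w^\star,z_i)\ge1.
\]
It suffices to show that each empirical mean of $X_i$ falls below $1/2$ with probability at most $1/(2m)$. Note that $\epsilon\|w^\star\|_1\le\ip{w^\star}{z_1}\le B$.

For $r=1$ take $\pi_j=|w_j^\star|/\|w^\star\|_1$. Then $\|\tilde w\|_1\le2B$ and $|X_i|\le2B$. Hoeffding's inequality bounds the probability by $e^{-s/(32B^2)}$.

For $r=2$ let $\zeta_j=\max_i|z_{i,j}|$ and $Z=\sum_j|w_j^\star|\zeta_j$. Since $\|\zeta\|_2^2\le m$, we have $0<Z\le B\sqrt m$. Take
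\[
\pi_j=\frac13\left(\frac{|w_j^\star|^2}{\|w^\star\|_2^2}+\frac{|w_j^\star|}{\|w^\star\|_1}+\frac{|w_j^\star|\zeta_j}{Z}\right).
\]
The middle term gives $\|\tilde w\|_1\le6\|w^\star\|_1\le6B\sqrt d$. The first two terms give $\mathbb EX_i^2\le6\|w^\star\|_2^2\|z_i\|_2^2+6\epsilon^2\|w^\star\|_1^2\le12B^2$. The last two give $|X_i|\le3Z+3B\le6B\sqrt m$. Bernstein's inequality bounds the probability by $\exp(-s/(96B^2+16B\sqrt m))\le1/(2m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
Let $q=2/L$, and let $\hat w=a+b$ attain the minimum defining $R_{L,t}(\hat w)$.

On $\cP_2$ we have $R_{L,t}(\hat w)\le\|w^\star\|_2\le B$. Hence $\|a\|_2\le B$ and $\|b\|_q^q\le k:=t^qB^2$. By (F1), Lemma~\ref{lem:cap} applies with $r=2$, this $k$, and $A=B+\sqrt k$.

On $\cP_1$, Lemma~\ref{lem:sparse} and (F2) give a feasible $\tilde w$ with $\|\tilde w\|_q\le W:=2Bs^{L/2-1}$. So $R_{L,t}(\hat w)\le W/t$, which gives $\|a\|_1\le W\sqrt d/t$ and $\|b\|_1\le\|b\|_q\le W$. Apply Lemma~\ref{lem:cap} with $r=1$, $k=0$ and $A=2W\sqrt d/t$.
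\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
Let $q=2/L$, and take $s$ from the relevant case of Lemma~\ref{lem:sparse}.

On $\cP_1$, that lemma and (F2) give $\|\hat w\|_q\le2Bs^{1/q-1}$. Remove the $s$ largest entries of $\hat w$. Each remaining entry has magnitude at most $s^{-1/q}\|\hat w\|_q$. So the remainder has $\ell_1$ norm at most
\[
\|\hat w\|_q^q\,(s^{-1/q}\|\hat w\|_q)^{1-q}=s^{1-1/q}\|\hat w\|_q\le2B.
\]
Apply Lemma~\ref{lem:cap} with $r=1$, $k=s$ and $A=2B$.

On $\cP_2$, Lemma~\ref{lem:sparse} and (F2) give $\|\hat w\|_q^q\le s^{1-q}(6B\sqrt d)^q\le k:=CB\Lambda\sqrt m\,(d/m)^{1/L}$. By (F1), Lemma~\ref{lem:cap} applies with $r=2$, this $k$, and $A=\sqrt k$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Proposition~\ref{prop:lp}]
On $\cP_1$ we have $\|\hat w\|_1\le d^{1-1/p}\|\hat w\|_p\le d^{1-1/p}B$. On $\cP_2$ we have $\|\hat w\|_p^p\le\|w^\star\|_p^p\le d^{1-p/2}B^p$. Apply Lemma~\ref{lem:cap}, using (F1) in the second case.
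\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{A Family of Hard Distributions}

Given vectors $v,u,\xi_0,\dots,\xi_n$ and signs $\sigma\in\{\pm1\}^n$, let $\cD_\sigma$ put mass $1/2$ on $z^{(0)}$ and mass $1/(2n)$ on each of $z^{(1)},\dots,z^{(n)}$, where
\[
z^{(0)}=v+u+\xi_0,\qquad z^{(j)}=v+u-\xi_0+\sigma_j\xi_j.
\]

\begin{lemma}\label{lem:trap}
Let $n\ge1$ and $\|v\|_\infty\le\epsilon$. Suppose that for every $\sigma$ there is a vector $w_\sigma$ with
\begin{itemize}
\item[(i)] $\ip{w_\sigma}{\xi_0}=2$, and $\ip{w_\sigma}{\xi_j}=4\sigma_j$ for $1\le j\le n$;
\item[(ii)] $R(w_\sigma)R^\star(u)\le1/2$;
\item[(iii)] $\epsilon\|w_\sigma\|_1-\ip{w_\sigma}v\le1/2$.
\end{itemize}
Then for every $1\le m\le n$ and every rule returning an $R$-interpolator, the expected robust error on some $\cD_\sigma$ is at least $1/16$.
\end{lemma}
\begin{proof}
By (i)--(iii), $w_\sigma$ has robust margin at least $2-\frac12-\frac12=1$ on the support of $\cD_\sigma$. The output $\hat w$ therefore has $R(\hat w)\le R(w_\sigma)$, and so $\ip{\hat w}u\le1/2$. Also $\ip{\hat w}v\le\epsilon\|\hat w\|_1$.

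If $z^{(0)}$ is in the sample, then $\ip{\hat w}{u+\xi_0}\ge\mu(\hat w,z^{(0)})\ge1$. For $j\ge1$ it follows that
\begin{equation}\label{eq:reflect}
\mu(\hat w,z^{(j)})\le2\ip{\hat w}u-\ip{\hat w}{u+\xi_0}+\sigma_j\ip{\hat w}{\xi_j}\le\sigma_j\ip{\hat w}{\xi_j}.
\end{equation}
Draw $\sigma$ uniformly and fix $j\ge1$. With probability at least $\frac12(1-\frac{m-1}{2n})\ge\frac14$, the first training point has index $0$ and no training point has index $j$. Conditionally on this event, $\sigma_j$ is uniform and independent of $\hat w$. So the right side of \eqref{eq:reflect} is nonpositive with conditional probability at least $1/2$. The indices $j\ge1$ have total mass $1/2$, so the expected error, averaged over $\sigma$, is at least $1/16$.
\end{proof}

If all the problems $(\cD_\sigma,\epsilon)$ lie in $\cP_r$, the lemma gives $m_r(R)\ge n+1$, and likewise for $\cP_r^\st$. This conclusion is trivial for $n=0$, so we may assume $n\ge1$ below.

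To obtain Remark~\ref{rmk:sublevel}, multiply $v,u,\xi_j,\epsilon$ by a constant and divide $w_\sigma$ by it, so that $R^\star(u)=1/2$. Then $w_\sigma$ lies in the given sublevel set $\{R\le1\}$, and hence so does $\hat w$. This yields $\ip{\hat w}u\le1/2$, the only consequence of minimality that the proof uses.

\subsection{Norms}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $\alpha=\min_{\|u\|_2=1}R^\star(u)$ and $\beta=\min_{\|u\|_\infty=1}R^\star(u)$. By duality, $1/\alpha=\max_{\|w\|_2=1}R(w)$ and $1/\beta=\max_{\|w\|_1=1}R(w)=\max_jR(e_j)$. Thus $t:=t(R)=\beta/\alpha$.

\emph{The class $\cP_2^\st$.} Let $\bar u$ be a Euclidean unit vector with $R^\star(\bar u)=\alpha$. Then $\|\bar u\|_\infty\le\alpha/\beta=1/t$, so $\|\bar u\|_1\ge t$. Set
\[
n=\lfloor t/36\rfloor,\qquad u=2\bar u,\qquad v=0,\qquad\epsilon=1/\|\bar u\|_1.
\]
Choose $n+1$ disjoint pairs of coordinates, which is possible because $n\le\sqrt d/36$. On pair $j\in\{0,\dots,n\}$, choose a Euclidean unit vector $\xi_j$ orthogonal to $\bar u$. Every support point has $\|z\|_2\le4$ and $\mu(\bar u,z)=2-1=1$. So the problems lie in $\cP_2^\st$, with teacher $\bar u$.

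The vector $w_\sigma=2\xi_0+4\sum_{j\ge1}\sigma_j\xi_j$ satisfies (i), and $\|w_\sigma\|_1\le\sqrt2(2+4n)\le9n$. Therefore $R(w_\sigma)R^\star(u)\le18n/t\le1/2$ and $\epsilon\|w_\sigma\|_1\le9n/t\le1/2$. Lemma~\ref{lem:trap} gives $m_2^\st\ge n+1\ge t/36$.

\emph{The class $\cP_1^\st$.} Let $\|u\|_\infty=1$ and $R^\star(u)=\beta$. After relabeling coordinates and possibly negating $u$, assume $u_1=1$. Set
\[
n=\lfloor d/(324t^2)\rfloor,\qquad v=(1,\dots,1),\qquad\epsilon=1.
\]
Let $M$ be the largest power of two with $2M\le d-1$, so that $M\ge d/4\ge n+1$. Take pairwise orthogonal rows $h_0,\dots,h_n\in\{\pm1\}^M$ of a Hadamard matrix, and put $\xi_j=(0,h_j,-h_j,0,\dots,0)$. Every support point has $\|z\|_\infty\le4$ and $\mu(e_1,z)=2-1=1$. So the problems lie in $\cP_1^\st$, with teacher $e_1$.

Let $g=(2h_0+4\sum_{j\ge1}\sigma_jh_j)/M$, with positive and negative parts $g_+,g_-\ge0$. The vector $w_\sigma=(0,g_+,g_-,0,\dots,0)$ satisfies (i), since $\ip{w_\sigma}{\xi_j}=\ip g{h_j}$. It is nonnegative, so the left side of (iii) is zero. Finally, $\|w_\sigma\|_2^2=(4+16n)/M\le80n/d$, so $R(w_\sigma)R^\star(u)\le9t\sqrt{n/d}\le1/2$. Lemma~\ref{lem:trap} gives $m_1^\st\ge n+1\ge d/(324t^2)$.
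\end{proof}

\begin{proof}[Proof of the lower bounds in Proposition~\ref{prop:lp}]
The bounds on $m_1^\st$ follow from $t(\|\cdot\|_p)=\max\{1,d^{1/p-1/2}\}$. For $m_2^\st$, repeat the first construction above with $\bar u=(1,\dots,1)/\sqrt d$ and $n=\lfloor d^{1-p/2}/4096\rfloor$. The vector $w_\sigma$ has at most $4n$ nonzero entries, each of magnitude at most $4$. Hence
\[
R(w_\sigma)R^\star(u)\le32n^{1/p}d^{1/2-1/p}\le1/2,\qquad\epsilon\|w_\sigma\|_1\le9n/\sqrt d\le1/2,
\]
and Lemma~\ref{lem:trap} applies. The increasing exponent $2-2/p$ meets the decreasing exponent $1-p/2$ at $p=\sqrt5-1$.
\end{proof}

\subsection{Biases of Arbitrary Depth}

The next lemma replaces duality. It says that a bias can memorize cheaply either in the Euclidean ball or in the cube.

\begin{lemma}\label{lem:dich}
Let $R$ be a depth-$L$ bias, let $1\le N\le d/2$ be an integer, and let $\rho\ge1$. At least one of the following holds.
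\begin{itemize}
\item[(a)] There are Euclidean unit vectors $\bar u,\xi_1,\dots,\xi_N$ and vectors $w_1,\dots,w_N$ such that $\ip{w_i}{\xi_j}=\mathbf 1\{i=j\}$ and $R(w_i)R^\star(\bar u)\le1/\rho$.
\item[(b)] For every integer $1\le M\le d/(1600\rho^2)$ there are $\bar u$ with $\|\bar u\|_\infty=1$ and $\xi_1,\dots,\xi_M\in[-1,1]^d$ with the following property. Every $\eta\in\R^M$ equals $(\ip w{\xi_j})_{j\le M}$ for some $w$ with
\[
R(w)R^\star(\bar u)\le9L^{L/2}\rho\sqrt{\frac{\log d}d}\,\|\eta\|_2.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Scaling $R$ does not change $R(w)R^\star(u)$, so assume $\min_{\|u\|_2=1}R^\star(u)=1$. Let $K=\{R\le1\}$.

\emph{Step 1: either (a) holds or $K$ has a small projection.} Choose $k_1,\dots,k_N\in K$ spanning a parallelepiped of maximal $N$-dimensional volume. Let $E_j$ be the span of the $k_i$ with $i\ne j$, and let $\rho_j>0$ be the distance from $k_j$ to $E_j$.

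Suppose that all $\rho_j\ge\rho$. Let $\xi_j$ be the normalized component of $k_j$ orthogonal to $E_j$, let $w_j=k_j/\rho_j$, and let $\bar u$ be a unit vector with $R^\star(\bar u)=1$. This gives (a).

Otherwise fix $j$ with $\rho_j<\rho$. Let $F=E_j^\perp$, which has dimension at least $d/2$, and let $\Pi$ be the orthogonal projection onto $F$. Replacing $k_j$ by another point of $K$ cannot increase the volume, so
\begin{equation}\label{eq:proj}
\|\Pi k\|_2\le\rho\quad\text{for all }k\in K.
\end{equation}
We show that (b) holds in this case.

\emph{Step 2: an expensive feature in the cube.} The trace of $\Pi$ is at least $d/2$, so $\Pi_{ii}\ge1/2$ for some $i$. Put $\bar u=\Pi e_i/\|\Pi e_i\|_\infty$. Since $\|\Pi e_i\|_\infty\ge\Pi_{ii}=\|\Pi e_i\|_2^2$, we have $\|\bar u\|_2\le\sqrt2$. As $\bar u\in F$, \eqref{eq:proj} gives $R^\star(\bar u)\le\sqrt2\rho$.

\emph{Step 3: approximate memorization.} Let $G$ be an $M\times d$ matrix whose rows are independent standard Gaussian vectors in $F$. Fix a unit vector $\omega\in\R^M$. Then $g=G^\top\omega$ is standard Gaussian in $F$. The bound $\Pr[\chi_n^2\le n/2]\le e^{-n/16}$ shows that $\|g\|_2\ge\sqrt d/2$, except with probability $e^{-d/32}\le e^{-50M}$. On this event $R^\star(g)\ge\sqrt d/2$. Since $K$ is star-shaped, we can choose $k_\omega\in K$, as a function of $g$ alone, with $\ip{k_\omega}g=\sqrt d/2$. Then
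\[
Gk_\omega=\tfrac{\sqrt d}2\,\omega+(I-\omega\omega^\top)Gk_\omega.
\]
The matrix $(I-\omega\omega^\top)G$ is independent of $g$. Given $g$, the last term is therefore $\|\Pi k_\omega\|_2$ times a standard Gaussian vector in $\omega^\perp$. By \eqref{eq:proj} and Gaussian concentration, its norm is at most $5\rho\sqrt M\le\sqrt d/8$, except with probability $e^{-8M}$.

Take a union bound over a $1/4$-net of the unit sphere of size at most $9^M$. The total failure probability is below $0.01$. Each entry of $G$ has variance at most $1$, so all entries have magnitude at most $3\sqrt{\log d}$, except with probability $2d^{-5/2}<1/2$. Fix a matrix $G$ for which none of these failures occurs. For $\eta\ne0$, choose $\omega$ in the net within $1/4$ of $\eta/\|\eta\|_2$, and put $w=2\|\eta\|_2k_\omega/\sqrt d$. Then
\[
R(w)\le2\|\eta\|_2/\sqrt d,\qquad\|\eta-Gw\|_2\le\|\eta\|_2/2.
\]

\emph{Step 4: exact memorization.} Repeat this on the successive residuals and sum the resulting series. With $q=2/L$, we obtain $w$ with $Gw=\eta$ and
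\[
R(w)\le(1-2^{-q})^{-1/q}\,\frac{2\|\eta\|_2}{\sqrt d}\le L^{L/2}\,\frac{2\|\eta\|_2}{\sqrt d},
\]
because $1-2^{-q}\ge q/2$ on $[0,1]$. Let $\xi_j$ be row $j$ of $G$ divided by $3\sqrt{\log d}$. Together with Step 2, this gives (b), since $6\sqrt2\le9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Let $N=m_2(R)+1$. If $N>d/2$, then $2Lm_2(R)\ge d$ and the inequality is immediate. Otherwise apply Lemma~\ref{lem:dich} with $\rho=24N^{L/2}$, and index its vectors from $0$. Put $r=2$ in case (a) and $r=1$ in case (b).

In both cases we use Lemma~\ref{lem:trap} with $u=3\bar u$ and $v=0$. Choose $w^\star$ with $\|w^\star\|_r=\ip{w^\star}{\bar u}=2$. Every support point has $\|z\|_{r^\star}\le5$ and $\ip{w^\star}z\ge6-4=2$. Once the finitely many $w_\sigma$ are chosen, every sufficiently small $\epsilon\ge0$ satisfies (iii) and makes $w^\star$ a teacher. The problems then lie in $\cP_r$, so only (i) and (ii) remain to be checked.

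In case (a), take $n=N-1$ and $w_\sigma=2w_0+4\sum_{j\ge1}\sigma_jw_j$. Then (i) holds, and $R(w_\sigma)R^\star(u)\le12N^{L/2}/\rho=1/2$. This gives $m_2(R)\ge N$, a contradiction.

So (b) holds. Let $X=d/(216^2L^L\rho^2\log d)$, which is at most $d/(1600\rho^2)$. If $X\ge2$, take $M=\lfloor X\rfloor$ and $n=M-1$, and let $w_\sigma$ correspond to $\eta=(2,4\sigma)$. Then (i) holds, and
\[
R(w_\sigma)R^\star(u)\le108L^{L/2}\rho\sqrt{M\log d/d}\le1/2.
\]
So $m_1(R)\ge M\ge X/2$. If $X<2$, the bound $m_1(R)\ge X/2$ is trivial. Since $\rho^2\le576\,(2m_2(R))^L$, the stated inequality follows.

It implies $P(R)\ge(cd/\log d)^{1/(L+1)}/(2L)$. For $t=d^{L/(2L+2)}$ we have $d/t^2=t^{2/L}=d^{1/(L+1)}$, so Theorem~\ref{thm:hybrid} gives the matching upper bound.
\end{proof}

\subsection{Strong Attacks at Arbitrary Depth}

Under a strong attack, condition (iii) asks that the $\ell_1$ norm be almost linear on the vectors $w_\sigma$. We arrange this by placing them near a random point of a cheap subspace.

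\begin{lemma}\label{lem:subspace}
Let $r\in\{1,2\}$, $\|\bar u\|_{r^\star}=1$ and $N\ge3$. Suppose that $R(w)R^\star(\bar u)\le\|w\|_r/(2000N^3)$ for all $w$ in an $N$-dimensional subspace $V$. Then $m_r^\st(R)\ge N-1$.
\end{lemma}
\begin{proof}
Let $n=N-2$ and $\epsilon=d^{-1/r^\star}$, so that $\epsilon\|w\|_1\le\|w\|_r$ for all $w$. Auerbach's lemma and the Hahn--Banach theorem give a basis $b_0,\dots,b_{n+1}$ of $V$ and vectors $f_0,\dots,f_{n+1}\in\R^d$ with $\|b_j\|_r=\|f_j\|_{r^\star}=1$ and $\ip{b_i}{f_j}=\mathbf 1\{i=j\}$. For each coordinate $l$ put $\nu_l=\sum_{j=0}^n|b_{j,l}|$. Then $\epsilon\sum_l\nu_l\le N$.

Let $A=64N^2$. Draw $\lambda_0,\dots,\lambda_n$ independently and uniformly from $[-1,1]$, and set
\[
w^\circ=A\Big(b_{n+1}+\sum_{j=0}^n\lambda_jb_j\Big).
\]
If $\nu_l>0$, then $|b_{j,l}|\ge\nu_l/N$ for some $j\le n$. Conditioning on the other coefficients gives $\Pr[|w_l^\circ|\le4\nu_l]\le4N/A$. Taking expectations, we can fix the $\lambda_j$ so that
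\begin{equation}\label{eq:flat}
\epsilon\sum_l8\nu_l\,\mathbf 1\{|w_l^\circ|\le4\nu_l\}\le32N^2/A=1/2.
\end{equation}
Define
\[
u=13\bar u,\qquad v=\epsilon\sign(w^\circ),\qquad\xi_j=f_j-\lambda_jf_{n+1},\qquad w_\sigma=w^\circ+2b_0+4\sum_{j=1}^n\sigma_jb_j.
\]
Condition (i) holds because $\ip{w^\circ}{\xi_j}=0$. Condition (ii) holds because $\|w_\sigma\|_r\le(A+4)N\le65N^3$ and $13\cdot65/2000<1/2$. For (iii), note that $|w_{\sigma,l}-w_l^\circ|\le4\nu_l$. So $|w_{\sigma,l}|-\sign(w_l^\circ)w_{\sigma,l}$ vanishes when $|w_l^\circ|>4\nu_l$, and it is at most $8\nu_l$ otherwise. Thus \eqref{eq:flat} gives (iii).

It remains to exhibit a teacher. Every support point satisfies $\|z-13\bar u\|_{r^\star}\le5$. For $r=1$, take $w^\star=\bar u_ie_i$, where $|\bar u_i|=1$. For $r=2$, take $w^\star=\bar u+\sign(\bar u)/\sqrt d$. In both cases
\[
\|w^\star\|_r\le2,\qquad\ip{w^\star}{\bar u}\ge1,\qquad1\le\epsilon\|w^\star\|_1\le2.
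\]
Hence $\mu(w^\star,z)\ge13-10-2=1$ and $\|w^\star\|_r\|z\|_{r^\star}\le36$. The problems lie in $\cP_r^\st$, and Lemma~\ref{lem:trap} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $N=P^\st(R)+2\le3P^\st(R)$. We may assume $N\le d/2$, as the claim is immediate otherwise. Put $\rho=2000N^{3+L/2}$, and suppose that
\begin{equation}\label{eq:contra}
9L^{L/2}\rho^2\sqrt{\log d/d}\le1.
\end{equation}
Then $d\ge\rho^4\ge1600\rho^2N$, so $M=N$ is allowed in Lemma~\ref{lem:dich}(b). In that case, apply the lemma to the standard basis vectors of $\R^N$. In either case of the lemma we obtain $r\in\{1,2\}$ and vectors with
\[
\|\bar u\|_{r^\star}=1,\qquad\|\xi_j\|_{r^\star}\le1,\qquad\ip{w_i}{\xi_j}=\mathbf 1\{i=j\},\qquad R(w_i)R^\star(\bar u)\le1/\rho\qquad(i,j\le N).
\]
Every $w$ in the span of the $w_i$ equals $\sum_i\ip w{\xi_i}w_i$. Therefore
\[
R(w)R^\star(\bar u)\le N^{L/2}\|w\|_r/\rho=\|w\|_r/(2000N^3).
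\]
Lemma~\ref{lem:subspace} gives $m_r^\st(R)\ge N-1>P^\st(R)$, a contradiction. So \eqref{eq:contra} fails. This means that $d/\log d\le CL^LN^{2L+12}$, which gives the theorem.
\end{proof}

\section{Implicit Biases of Steepest Flow and of Linear Networks}\label{app:bias}

\paragraph{Steepest flow for a general norm}
We follow the argument of \citep{tfsk}. Let $\mathcal L$ be the loss \eqref{eq:loss}, and let $\gamma=\max_{R(w)=1}\min_i\mu(w,z_i)$, which is positive when a teacher exists. Every subgradient of $\mathcal L$ has the form $g=-\sum_ie^{-\mu(w,z_i)}(z_i-\epsilon\zeta)$ with $\|\zeta\|_\infty\le1$. Pairing $-g$ with a maximizer in the definition of $\gamma$ gives $R^\star(g)\ge\gamma\mathcal L$.

Along an absolutely continuous steepest flow, $R(\dot w)=R^\star(g)$ and $\dot{\mathcal L}=-R^\star(g)^2$ almost everywhere. So $\dot{\mathcal L}\le-\gamma^2\mathcal L^2$, which forces $\mathcal L\to0$ and $R(w)\to\infty$. Also $-\dot{\mathcal L}/\mathcal L\ge\gamma R(\dot w)$. Integrating from the initial point $w_0$ gives
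\[
\min_i\mu(w,z_i)\ge-\log\mathcal L(w)\ge\gamma R(w-w_0)-\log\mathcal L(w_0).
\]
Every limit point of $w/(\gamma R(w))$ is thus feasible for \eqref{eq:interp} and has the optimal value $1/\gamma$.

\begin{proof}[Proof of Proposition~\ref{prop:nets}]
(i) Let $q=2/L$, and let $\mathcal S$ be the image of the unit sphere under $\Phi$. By homogeneity, the induced penalty is the minimum of $\sum_i\lambda_i^q$ over representations $w=\sum_{i\le H}\lambda_ia_i$ with $\lambda_i\ge0$ and $a_i\in\mathcal S$. A representation exists because $\mathcal S$ is symmetric and spanning, and the minimum is attained by compactness. The penalty therefore vanishes only at $0$, and its $1/q$-th power is absolutely homogeneous.

Suppose that a representation of any finite length has more than $d$ positive coefficients. A linear dependence among the corresponding $a_i$ gives a line of coefficient vectors that all represent $w$. Its nonnegative part is a segment or a half-line. The cost is concave and nonnegative there, so it is minimized at an endpoint, where a coefficient vanishes. Hence $d$ terms always suffice. Concatenating optimal representations of two vectors and shortening the result proves subadditivity.

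(ii) By the AM--GM inequality, the least sum of squares of $L$ numbers with product $x$ is $L|x|^{2/L}$. Apply this to each coordinate of the diagonal branch, and to the numbers $\lambda_1,\dots,\lambda_{L-1},\|v\|_2$ in the dense branch. Minimizing over the split of $w$ between the two branches gives $L\,R_{L,t}(w)^{2/L}$.
\end{proof}

\end{document}
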